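# STAMPACCHIA AND MINTY WELL-POSEDNESS FOR MONOTONE VECTOR VARIATIONAL INEQUALITIES ON BOUNDED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For hemicontinuous cone-monotone mappings, parametric well-posedness of the Minty vector variational inequality implies that of the Stampacchia inequality. We determine the bounded closed convex subsets of a separable Banach space on which the converse holds for all such families, with no continuity in the parameter assumed. For finitely many criteria they are the weakly compact sets. For criteria in $\ell^\infty$ they are the norm compact sets. The positive results rest on a sharp estimate of Brøndsted–Rockafellar type whose constant does not depend on the finite number of criteria. For countably many criteria we show that no operator-independent estimate of this kind exists on any noncompact set of the above class, even for derivatives of convex mappings.

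2020 *Mathematics Subject Classification*: 49J40, 49K40, 47H05, 90C29.

*Key words and phrases*: Vector variational inequality, Minty lemma, Well-posedness, Brøndsted–Rockafellar property, Weak compactness.

## 1. Introduction

The Minty lemma says that the Stampacchia and Minty formulations of a hemicontinuous monotone variational inequality have the same solutions. Well-posedness concerns approximate solutions, and these differ in the two formulations. Parametric well-posedness of scalar variational inequalities was studied by Lignola and Morgan [15]; see also [7]. For well-posedness of vector inequalities of differential type, see [5]. Fang and Huang [10] introduced the parametric notions for both vector formulations. They proved that Minty well-posedness implies Stampacchia well-posedness [10, Theorems 3.5 and 3.6]. We ask when this implication can be reversed.

Under a common modulus of uniform continuity on a bounded set, the two kinds of approximate solutions are easily compared. Without one, an approximate Minty solution has to be moved before it becomes an approximate Stampacchia solution. For one criterion this is a form of the Brøndsted–Rockafellar property [3]. That property holds for maximal monotone operators in reflexive spaces by results of Torralba [18] and Burachik and Svaiter [4], and for a class of operators in general spaces by Marques Alves and Svaiter [17]. Pathological scalar operators in nonreflexive spaces go back to Gossez [11]; see also [1] and the recent paper [19]. These results do not answer the vector question, because the weight that certifies a vector Minty inequality changes with the test point.

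Let the feasible set $K$ be bounded, closed and convex. In Section 3 we prove a sharp vector Brøndsted–Rockafellar estimate. It applies to compact $K$ with any ordering cone, and to weakly compact $K$ with finitely many criteria. We deduce the converse of the theorems of Fang and Huang in these two cases. We also deduce it, for any ordering cone, for jointly continuous families on weakly compact sets and for derivatives of cone-convex mappings.

In Sections 4 and 5 the space is separable. Although the constant in our estimate is independent of the number of criteria, we show that the estimate fails for countably many convex criteria on every noncompact $K$. We then prove that the converse holds for all families with finitely many criteria exactly when $K$ is weakly compact, and for all families with criteria in $\ell^\infty$ exactly when $K$ is compact. As in [10], these two characterizations allow arbitrary dependence on the parameter.

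## 2. Preliminaries and Notations

Let $X$ and $Y\ne\{0\}$ be real Banach spaces and $P$ a metric space. The set $K\subset X$ is nonempty, **bounded**, closed and convex, and $D=\operatorname{diam}K$. The cone $C\subset Y$ is pointed, closed and convex, and $e\in\operatorname{int}C$ is fixed. We write $a_+=\max\{a,0\}$. The set
$$\Lambda=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\}$$
is nonempty, convex and weak* compact. By separation,
$$y-\epsilon e\notin\operatorname{int}C\iff\min_{\lambda\in\Lambda}\lambda(y)\le\epsilon.\tag{1}$$
The space $\ell^\infty$ carries its usual cone and $e=(1,1,\dots)$. In that case the minimum in (1) is $\inf_jy_j$.

**Definition 2.1.** A mapping $A:K\to L(X,Y)$ is *admissible* iff it is $C$-monotone and hemicontinuous. That is, for all $x,v\in K$, we have $\langle Ax-Av,x-v\rangle\in C$, and $s\mapsto\langle A(x+s(v-x)),v-x\rangle$ is continuous at $0_+$. A family $A:P\times K\to L(X,Y)$ is admissible iff each $A(p,\cdot)$ is.

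Put $A_\lambda x=\lambda\circ Ax$ and define the gap functions
$$G^S_A(x)=\sup_{v\in K}\min_{\lambda\in\Lambda}\langle A_\lambda x,x-v\rangle,\qquad G^M_A(x)=\sup_{v\in K}\min_{\lambda\in\Lambda}\langle A_\lambda v,x-v\rangle.$$
For $A(p,\cdot)$ we write $G^S_p$ and $G^M_p$. Their zeros are the solutions of the Stampacchia problem VVI$(p)$ and the Minty problem MVVI$(p)$, respectively. By (1), the next definition agrees with [10, Definitions 3.1–3.6].

**Definition 2.2.** Given $p_n\to p$, a sequence $\{x_n\}\subset K$ is *approximating* for VVI$(p)$ iff $G^S_{p_n}(x_n)\to0$. The family $\{\mathrm{VVI}(p)\}$ is *parametrically well-posed in the generalized sense* iff, for every $p$, its solution set $S(p)$ is nonempty and every approximating sequence has a subsequence converging to a point of $S(p)$. It is *parametrically well-posed* iff, in addition, each $S(p)$ is a singleton. The Minty notions are obtained by using $G^M$ in place of $G^S$.

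We use three known results.

**Lemma 2.1.** See [10, Lemma 3.1] and [12, 14]. *If $A$ is admissible, then $0\le G^M_A\le G^S_A$, and the two functions have the same zeros. If $K$ is also weakly compact, then for each $\lambda\in\Lambda$ there is $\sigma\in K$ with $\langle A_\lambda\sigma,\sigma-v\rangle\le0$ for all $v\in K$.*

**Lemma 2.2.** Lin and Sternfeld [16]. *Every noncompact closed convex subset $W$ of a Banach space admits a Lipschitz mapping $R:W\to W$ with $\inf_{w\in W}\|w-Rw\|>0$.*

**Lemma 2.3.** Debrunner and Flor [6]. *Let $\mathcal B\subset X^*$ be nonempty, convex and weak\* compact, and let $\Sigma\subset X\times\mathcal B$ be monotone. For every $z\in X$ there is $g\in\mathcal B$ such that $\Sigma\cup\{(z,g)\}$ is monotone.*

Our examples must be single-valued and hemicontinuous. We achieve this by convolution along a dense sequence of directions, a device of Fabian, Whitfield and Zizler [9].

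**Lemma 2.4.** *Let $X$ be separable and $\theta>0$. There is a random vector $\xi$ with $\|\xi\|\le\theta$ and the following property. If $T:X\to X^*$ is monotone, weak\* Borel and bounded in norm by $L$, then $\widetilde Tz=\mathbb E\,T(z+\xi)$ is monotone and bounded by $L$. For each $h\in X$, the function $\langle\widetilde T(\cdot),h\rangle$ is uniformly continuous, with a modulus depending only on $L,\theta,h$.*

*Proof.* Let $\{h_k\}_{k\ge1}$ be dense in the unit ball. Put $\xi=\theta\sum_k2^{-k}\xi_kh_k$, with $\xi_k$ independent and uniform on $[-1,1]$. Monotonicity and the bound pass to the weak* expectation. Shifting the density of $\xi_k$ gives
$$|\langle\widetilde T(z'+sh_k)-\widetilde Tz',h_k\rangle|\le L2^ks/\theta,\qquad s>0.$$
Monotonicity at the points $z$ and $z'+sh_k$ gives
$$\langle\widetilde Tz-\widetilde T(z'+sh_k),h_k\rangle\le2L\|z-z'\|/s.$$
Add these estimates with $s=\|z-z'\|^{1/2}$, and then interchange $z$ and $z'$. This proves the assertion for $h_k$. Density and the bound $L$ give it for every $h$. ■

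When $X$ is separable, a closed ball $\mathcal B$ of $X^*$ is weak* compact and metrizable. By the Kuratowski–Ryll-Nardzewski theorem, a multifunction $X\rightrightarrows\mathcal B$ with nonempty values and norm-weak* closed graph has a Borel selection.

**Lemma 2.5.** *Let $X$ be separable and $\theta>0$. Let $f_j:X\to[0,\infty)$ be convex and $L$-Lipschitz, with $\sup_jf_j(0)<\infty$. There are convex, $L$-Lipschitz, Gâteaux differentiable functions $\widetilde f_j$ such that*
$$(f_j-\theta)_+\le\widetilde f_j\le f_j$$
*and, for each $h$, the functions $\langle\widetilde f_j'(\cdot),h\rangle$ are uniformly equicontinuous. The mapping $(\widetilde f_j):X\to\ell^\infty$ is Gâteaux differentiable with admissible derivative.*

*Proof.* Put $k_j=(f_j-\theta/2)_+$ and let $T_j$ be a Borel selection of $\partial k_j$. Apply Lemma 2.4 with $L\|\xi\|\le\theta/2$, and set $\widetilde f_j(z)=\mathbb E\,k_j(z+\xi)$. The stated bounds hold, and $\widetilde T_jz\in\partial\widetilde f_j(z)$. Hence, for $s>0$,
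$$0\le\frac{\widetilde f_j(z+sh)-\widetilde f_j(z)}s-\langle\widetilde T_jz,h\rangle\le\langle\widetilde T_j(z+sh)-\widetilde T_jz,h\rangle.$$
The right side tends to zero with $s$, uniformly in $j$. ■

We call $\widetilde f_j$ a *$\theta$-smoothing* of $f_j$. Both $\widetilde f_j$ and its derivative vanish wherever $f_j$ vanishes.

## 3. Equivalence of Stampacchia and Minty Well-posedness

We begin with a quantitative Minty lemma. Its compactness assumptions hold if $K$ is compact, or if $K$ is weakly compact and $\dim Y<\infty$.

**Theorem 3.1.** *Let $K$ be weakly compact and $A$ admissible. Suppose that each linear operator $Av$, $v\in K$, maps $K$ onto a norm compact set. If $G^M_A(x)\le\epsilon$ and $0<t<1$, then there are $z\in x+t(K-x)$ and $\lambda\in\Lambda$ such that*
$$\langle A_\lambda z,z-v\rangle\le\frac{1-t}t\,\epsilon,\qquad\forall v\in K.\tag{2}$$
*In particular, $\|z-x\|\le tD$ and $G^S_A(z)\le(1-t)\epsilon/t$.*

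*Proof.* Translate so that $x=0$. We first find $(z,\lambda)\in tK\times\Lambda$ with
$$\langle A_\lambda(\tau v),z-\tau v\rangle\le(\tau/t-1)\epsilon,\qquad\forall v\in K,\ \tau\in[t,1].\tag{3}$$

Fix $\theta>0$ and finitely many points $w_i=\tau_iv_i$, with $v_i\in K$ and $\tau_i\in[t,1]$. Let $Q$ be the convex hull of $0$ and the $v_i$. For $z\in tQ$, consider the following conditions on $(\lambda,g)\in\Lambda\times X^*$:
$$\langle g,z\rangle>-\epsilon-\theta,\qquad\langle A_\lambda w_i,z-w_i\rangle<\langle g,z-w_i\rangle+\theta\quad\forall i.\tag{4}$$
They can be satisfied at each $z$. Indeed, $G^M_A(0)\le\epsilon$ provides $\lambda$ with $\langle A_\lambda z,z\rangle\ge-\epsilon$, and $g=A_\lambda z$ then works by monotonicity.

The conditions (4) are open in $z$ and convex in $(\lambda,g)$. A finite partition of unity on $tQ$ therefore gives continuous mappings $\lambda(z),g(z)$ satisfying them. By the finite-dimensional Hartman–Stampacchia theorem [12], there is $z\in tQ$ with $\langle g(z),z-u\rangle\le0$ for all $u\in tQ$. At this point,
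$$\langle g(z),z-w_i\rangle=\frac{\tau_i}t\langle g(z),z-tv_i\rangle-\Big(\frac{\tau_i}t-1\Big)\langle g(z),z\rangle\le\Big(\frac{\tau_i}t-1\Big)(\epsilon+\theta).$$
Together with (4), this shows that the chosen inequalities in (3) hold simultaneously up to an error $\theta/t$.

Each operator $Aw$ is weak-to-norm continuous on $K$, since it maps $K$ onto a norm compact set. Thus $(z,\lambda)\mapsto\langle A_\lambda w,z-w\rangle$ is continuous on the compact space $(tK,\text{weak})\times(\Lambda,\text{weak}^*)$. The finite intersection property yields (3).

Now let $v\in K$ and $0<s<1$. The point $w=z+s(v-z)$ lies in $\tau K$ for $\tau=t+s(1-t)$. Dividing (3) by $s$ gives $\langle A_\lambda w,z-v\rangle\le(1-t)\epsilon/t$. Letting $s\to0$ proves (2). ■

**Remark 3.1.** The constant is optimal for every $t$. Take $K=[0,1]$, $Y=\mathbb R$ and $Av=-\epsilon/\max\{v,t\}$. Then $G^M_A(0)=\epsilon$, whereas $G^S_A(z)=\epsilon(1-z)/t$ on $[0,t]$. The use of weights depending on the point is related to the reduction of vector inequalities to set-valued scalar ones; see [2].

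**Theorem 3.2.** *Let $A:P\times K\to L(X,Y)$ be admissible, and assume one of the following:*

(a) *$K$ is compact;*

(b) *$K$ is weakly compact and $\dim Y<\infty$;*

(c) *$K$ is weakly compact and $A$ is norm continuous on $P\times K$;*

(d) *each $A(p,\cdot)$ is the derivative of a mapping $F(p,\cdot)$ that is $C$-convex on $K$ and Gâteaux differentiable on an open set containing $K$.*

*Then $\{\mathrm{VVI}(p)\}$ is parametrically well-posed if and only if $\{\mathrm{MVVI}(p)\}$ is. The same holds in the generalized sense.*

*Proof.* By Lemma 2.1, it suffices to derive generalized Minty well-posedness from generalized Stampacchia well-posedness. Assume the latter. Every $S(q)$ is then compact, since any sequence in it is approximating. Let $p_n\to p$ and $G^M_{p_n}(x_n)\le t_n^2$, where $0<t_n<1$ and $t_n\to0$. We must find a subsequence of $\{x_n\}$ converging to a point of $S(p)$.

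*Cases* (a) *and* (b). Theorem 3.1 gives $z_n$ with $\|z_n-x_n\|\le t_nD$ and $G^S_{p_n}(z_n)\le t_n$. The conclusion follows.

*Case* (c). Every sequence $\sigma_n\in S(p_n)$ is approximating, so $\sup_{\sigma\in S(p_n)}d(\sigma,S(p))\to0$. By continuity of $A$ and compactness of $S(p)$, there are $M>0$ and $\alpha\in(0,1)$ such that, for large $n$,
$$\|A_\lambda(p_n,v)\|\le M\quad\text{if }\lambda\in\Lambda,\ v\in K,\ d(v,S(p_n))\le2\alpha D.\tag{5}$$

Fix such an $n$ and suppress $p_n$ in $A$. For a finite set $E\subset K$, apply Theorem 3.1 on $\operatorname{conv}(E\cup\{x_n\})$ with $t=t_n$, obtaining $z_E$ and $\lambda_E$. Lemma 2.1 gives a solution $\sigma_E\in S(p_n)$ of the scalar inequality for $A_{\lambda_E}$ on $K$. By monotonicity,
$$\langle A_{\lambda_E}v,(1-\alpha)\sigma_E+\alpha z_E-v\rangle\le t_n,\qquad\forall v\in E.$$
If $v$ is as in (5), replacing $z_E$ by $x_n$ changes the left side by at most $Mt_nD$.

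Direct the sets $E$ by inclusion. Along a subnet, $\lambda_E\to\lambda$ weak* and $\sigma_E\to\sigma_n\in S(p_n)$ in norm. Put
$$u_n=(1-\alpha)\sigma_n+\alpha x_n,\qquad K_n=u_n+\alpha(K-u_n),\qquad\eta_n=\sqrt{(1+MD)t_n}.$$
All points of $K_n$ lie within $2\alpha D$ of $\sigma_n$. Hence $\langle A_\lambda v,u_n-v\rangle\le\eta_n^2$ for all $v\in K_n$.

For large $n$ we have $\eta_n\le1/2$. Apply Theorem 3.1 to the scalar mapping $A_\lambda$ on $K_n$. It gives $z_n\in u_n+\eta_n\alpha(K-u_n)$ with $\langle A_\lambda z_n,z_n-v\rangle\le\eta_n$ for all $v\in K_n$. Since $z_n+\frac\alpha2(K-z_n)\subset K_n$, we obtain $G^S_{p_n}(z_n)\le2\eta_n/\alpha$.

Thus $\{z_n\}$ and $\{\sigma_n\}$ converge along a common subsequence. Since $\|z_n-u_n\|\to0$ and $\alpha$ is fixed, $\{x_n\}$ converges along it too, say to $\bar x$. Passing to the limit at each test point gives $G^M_p(\bar x)=0$. Hence $\bar x\in S(p)$.

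*Case* (d). Apply Theorem 3.1 on the compact set $\overline{\operatorname{conv}}(S(p_n)\cup\{x_n\})$. We obtain $z_n$ and $\lambda$ with $\|z_n-x_n\|\le t_nD$ and
$$\langle A_\lambda(p_n,z_n),z_n-\sigma\rangle\le t_n,\qquad\forall\sigma\in S(p_n).\tag{6}$$
On $K$, the function $f=\lambda\circ F(p_n,\cdot)$ is the supremum of its tangent affine functions. It is therefore lower semicontinuous and bounded below.

By Ekeland's principle [8], if $\gamma>0$ and $f(u)\le\inf_Kf+\gamma^2$, then there is $u'\in K$ with
$$\|u'-u\|\le\gamma,\qquad f(u')\le f(u),\qquad G^S_{p_n}(u')\le\gamma D.\tag{7}$$
In particular, $f$ has a minimizing sequence that is approximating for VVI$(p_n)$. So $f$ attains its infimum at a point of $S(p_n)$. Convexity and (6) now give $f(z_n)\le\inf_Kf+t_n$. By (7), there is $z_n'$ with $\|z_n'-z_n\|\le\sqrt{t_n}$ and $G^S_{p_n}(z_n')\le\sqrt{t_n}D$. The conclusion follows. ■

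## 4. Approximate Solutions for Infinitely Many Criteria

The number of criteria does not appear in (2), so one might expect the estimate to extend to $\ell^\infty$. We show that it does not. The construction needs two lemmas.

**Lemma 4.1.** *Let $K$ be noncompact, $0\in K$, $b\in K\setminus\{0\}$ and $\eta>0$. There are $r\in X^*$ and a noncompact closed convex set $W\subset K$ such that $r(w)=1$ and $\|w-b\|\le\eta$ for all $w\in W$.*

*Proof.* Choose $r_0\in X^*$ with $r_0(b)=1$. For small $s>0$, put $K_s=b+s(K-b)$ and $c=\inf_{K_s}r_0>0$. The set $W_0=\{cu/r_0(u):u\in K_s\}$ lies in $K$, and it lies within $\eta$ of $b$ if $s$ is small enough. It is not relatively compact, because $K_s\subset I\cdot W_0$ for a compact interval $I$. Take $W=\overline{\operatorname{conv}}\,W_0$ and $r=r_0/c$. ■

Call a family of functions on $X$ *uniformly generated* iff each member is a supremum of affine functions $g(\cdot)+c$, with all the pairs $(g,c)$ in one bounded subset of $X^*\times\mathbb R$. Such functions are convex, equi-Lipschitz and uniformly bounded at $0$.

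**Lemma 4.2.** *Let $X$ be separable, $K$ noncompact, $a,b\in K$ distinct and $0<\epsilon<1$. There is a uniformly generated sequence of nonnegative functions $f_j$ such that:*

(i) *$\inf_j\,[f_j(\frac{a+v}2)-f_j(v)]\le\epsilon$ for all $v\in X$;*

(ii) *for every $z\in X$ with $\|z-b\|\ge\epsilon$, there is $y\in K$ with $f_j(z)-f_j(y)\ge1/\epsilon$ for all $j$.*

*Proof.* Translate so that $a=0$. Take $r,W$ from Lemma 4.1 with $\eta=\epsilon/4$, so that $\operatorname{diam}W<1$. The set $Z=\{sw:0\le s\le1,\ w\in W\}$ is closed and convex. By Lemma 2.2, there is $R:W\to W$ with a Lipschitz constant $\ell\ge1$ and with $\|q-Rq\|\ge c>0$ on $W$. Set
$$M=2(D+2)/\epsilon^2,\qquad N=\lceil2M/\epsilon\rceil,\qquad\delta=1/(N\ell).$$
For $q\in W$ and $z\in X$, define
$$\rho(z)=r(z)-\frac{1-r(z)}N,\qquad E_qz=z-r(z)q-\delta(1-r(z))(q-Rq),$$
$$h_q(z)=\max_{0\le s\le1}\big\{s^N+Ns^{N-1}\big(\|E_qz\|-s\rho(z)\big)\big\}.$$
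The zero set of the affine mapping $E_q$ is a line through $q$ that narrowly misses the origin. The functions $h_q$ are nonnegative and uniformly generated. For $y\in W$ we have $\rho(y)=1$ and $E_qy=y-q$. Convexity of the $N$th power therefore gives
$$h_q(y)=\|y-q\|^N.\tag{8}$$

*Step 1. For each $z\in Z$ there is $y\in W$ with $h_q(y)\le h_q(z)$ for all $q\in W$. If $\rho(z)>0$, we may also require $E_yz=0$.*

Write $z=\alpha w$, where $\alpha=r(z)$ and $w\in W$. If $\rho(z)>0$, then $\delta\ell(1-\alpha)<\alpha$, so
$$y\mapsto\frac{\alpha w+\delta(1-\alpha)Ry}{\alpha+\delta(1-\alpha)}$$
is a contraction of $W$. Its fixed point $y$ satisfies $E_yz=0$. Therefore
$$E_qz=E_qz-E_yz=(\alpha+\delta(1-\alpha))(y-q)-\delta(1-\alpha)(Ry-Rq),$$
which gives $\|E_qz\|\ge\rho(z)\|y-q\|$. If $\rho(z)\le0$, this inequality holds for any $y\in W$. In both cases, take $s=\|y-q\|$ in the definition of $h_q(z)$ and use (8).

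*Step 2. If $v\in Z$ and $r(v)\ge4/N$, there is $q\in W$ with $h_q(v/2)=0$ and $h_q(v)\ge(\delta c)^N$.*

We have $\rho(v/2)\ge1/N$. By Step 1, there is $q$ with $E_q(v/2)=0$. Hence
$$h_q(v/2)=\max_{0\le s\le1}s^N(1-N\rho(v/2))=0.$$
Since $E_q$ is affine, $E_qv=-E_q0=\delta(q-Rq)$. As $\rho(v)\le1$, the choice $s=\delta c$ gives the lower bound for $h_q(v)$.

*Step 3. Definition of the criteria.* Put
$$\varphi_*=M|1-r|,\qquad\varphi_q=\varphi_*+M(\delta c)^{-N}h_q\quad(q\in W).$$
Let $L$ be a common Lipschitz constant of these functions, and define
$$f_q=\varphi_q+(3L+M)\,d(\cdot,Z),\qquad q\in W\cup\{*\}.$$

Let $v'\in Z$. If $r(v')\le4/N$, then $\varphi_*(v'/2)-\varphi_*(v')\le2M/N\le\epsilon$. Otherwise, Step 2 gives $q$ with $\varphi_q(v'/2)-\varphi_q(v')\le M/2-M<0$. For any $v\in X$ we have $d(v/2,Z)\le d(v,Z)/2$, and so
$$\inf_q[f_q(v/2)-f_q(v)]\le\epsilon+\tfrac32L\|v-v'\|-\tfrac32L\,d(v,Z).$$
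Taking the infimum over $v'\in Z$ proves (i) for this family.

Now let $\|z-b\|\ge\epsilon$. Choose $z'\in Z$ with $\|z-z'\|\le2d(z,Z)$, and take $y$ from Step 1 for $z'$. For every index $q$,
$$f_q(z)-f_q(y)\ge M(1-r(z'))+\tfrac M2\|z-z'\|.$$
On the other hand,
$$\epsilon\le\|z-b\|\le\|z-z'\|+(1-r(z'))D+\epsilon/4.$$
Thus $f_q(z)-f_q(y)\ge3M\epsilon/(4(D+2))\ge1/\epsilon$, which proves (ii).

Finally, $q\mapsto f_q(v)$ is continuous on $W$ for each $v$. Both properties therefore persist if we keep only the index $*$ and a countable dense subset of $W$. ■

**Theorem 4.1.** *Let $X$ be separable, $K$ noncompact, $a,b\in K$ distinct and $0<\epsilon<1$. There is a Lipschitz, Gâteaux differentiable mapping $F:X\to\ell^\infty$ with convex coordinates such that $A=F'$ is admissible and*
$$G^M_A(a)\le\epsilon,\qquad G^S_A(z)\ge1/\epsilon\quad\text{for all }z\in K\text{ with }\|z-b\|\ge\epsilon.$$

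*Proof.* Apply Lemma 4.2 with $\theta=\epsilon/4$ in place of $\epsilon$, and let $F_j$ be $\theta$-smoothings of the $f_j$. For $v\in K$, convexity and (i) give
$$\inf_j\langle F_j'(v),a-v\rangle\le2\inf_j\big[F_j(\tfrac{a+v}2)-F_j(v)\big]\le4\theta=\epsilon.$$
If $\|z-b\|\ge\epsilon$, take $y$ from (ii). Then, for every $j$,
$$\langle F_j'(z),z-y\rangle\ge F_j(z)-F_j(y)\ge1/\theta-\theta\ge1/\epsilon.$$
This proves the second assertion. ■

## 5. Characterizations of Compact and Weakly Compact Sets

By Theorem 3.2(d), derivatives of convex mappings cannot separate the two notions of well-posedness. We therefore need mappings that are not derivatives. The next lemma identifies what is required.

**Lemma 5.1.** *Let $X$ be separable, $0\in K$ and $x\in K\setminus\{0\}$. Suppose that for each $\epsilon\in(0,1)$ there is an admissible $B:K\to L(X,Y)$ with*
$$B0=0,\qquad G^M_B(x)\le\epsilon,\qquad G^S_B(z)\ge\tfrac14\quad\text{for }z\in K,\ \|z\|\ge\epsilon.\tag{9}$$
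*Then there is an admissible family over $P=\{0\}\cup\{1/n:n\ge2\}$ for which $\{\mathrm{VVI}(p)\}$ is parametrically well-posed, while $\{\mathrm{MVVI}(p)\}$ is not, even in the generalized sense.*

*Proof.* Let $\nu_k$ be a $(1/k)$-smoothing of the norm, and put $J=\sum_{k\ge1}2^{-k}\nu_k'$. This mapping is monotone and hemicontinuous, with $\|Jz\|\le1$ and $J0=0$. Moreover,
$$\langle Jz,z\rangle\ge\omega(\|z\|),\qquad\omega(s)=\sum_k2^{-k}(s-1/k)_+.$$
The function $\omega$ is nondecreasing and positive on $(0,\infty)$. Identify $Jz$ with the operator $h\mapsto\langle Jz,h\rangle e$. Let $B_n$ satisfy (9) with $\epsilon=1/n$, and set
$$A(0,\cdot)=J,\qquad A(1/n,\cdot)=B_n+J/n.$$

The point $0$ solves each problem. Testing at $v=0$ gives $G^S_0(z)\ge\omega(\|z\|)$ and $G^S_{1/n}(z)\ge\omega(\|z\|)/n$. This proves uniqueness, and also convergence of approximating sequences with constant parameter.

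Adding $J/n$ changes either gap by at most $D/n$. Hence, if $n_k\to\infty$ and $G^S_{1/n_k}(z_k)\to0$, then (9) gives $\|z_k\|<1/n_k$ eventually. Since the nonzero points of $P$ are isolated, the Stampacchia family is parametrically well-posed.

However, $G^M_{1/n}(x)\le(1+D)/n$. The constant sequence $x\ne0$ is therefore approximating for MVVI$(0)$, whose only solution is $0$. ■

**Lemma 5.2.** *Let $X$ be separable, $K$ noncompact and $0\in K$. Then the hypothesis of Lemma 5.1 holds for $Y=\ell^\infty$ and some $x$.*

*Proof.* By Lemma 4.1, there is $\beta\in X^*$ such that $K_1=K\cap\{\beta=1\}$ is noncompact. Fix distinct $x,b\in K_1$. For $\beta(z)>0$, write $\hat z=z/\beta(z)$.

Let $\epsilon\in(0,1)$. By compactness of the segment $[0,x]$, there is $\eta\in(0,1)$ such that
$$\|z\|\ge\epsilon,\quad d(z,[0,x])\le\eta\quad\Longrightarrow\quad\beta(z)\ge\eta,\quad\|\hat z-b\|\ge\eta.\tag{10}$$
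Choose $\kappa\in(0,\eta)$ so small that
$$(2\|\beta\|D+4)\kappa\le\epsilon,\qquad\eta/\kappa-\kappa-2D/\eta\ge1.\tag{11}$$

Apply Lemma 4.2 to $K_1$, the points $x,b$ and the tolerance $\kappa$. In the representation of $f_j$, replace each affine function $g+c$ by $g+c\beta$, and include the zero functional in the supremum. This gives equi-Lipschitz, nonnegative, sublinear functions $\Phi_j$ with $\Phi_j=f_j$ on $\{\beta=1\}$.

Let $\Psi_j$ be $\kappa$-smoothings of the $\Phi_j$. Choose $\Gamma\ge1$ with $\Phi_j\le\Gamma$ on $K_1$ for all $j$. Define
$$\chi_j=(\Psi_j-\Gamma\beta)_+,\qquad V_jz=(\beta(z)+\chi_j(z))\Psi_j'(z)-(\Psi_j(z)+\Gamma\chi_j(z))\beta.$$
Then $\chi_j=0$ on $K_1$ and $V_j0=0$. Also $\beta+\chi_j\ge0$, because $\Psi_j\ge0$ and $\Gamma\ge1$. Convexity of $\Psi_j$ therefore gives
$$\begin{aligned}\langle V_jz,v-z\rangle&\le\beta(z)\Psi_j(v)-\Psi_j(z)\beta(v)+\chi_j(z)(\chi_j(v)-\chi_j(z))\\&\le\beta(z)\Psi_j(v)-\Psi_j(z)\beta(v)+\tfrac12\big(\chi_j(v)^2-\chi_j(z)^2\big).\end{aligned}\tag{12}$$
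The last expression is antisymmetric in $(z,v)$, so $V_j$ is monotone.

Let $\mu$ be a $1$-smoothing of $(2/\eta)\,d(\cdot,[0,x])$, and put $B_j=V_j+\mu'$. The coefficients in $V_j$ are equi-Lipschitz and uniformly bounded on $K$. By Lemma 2.5, $B=(B_j)$ is an admissible mapping into $L(X,\ell^\infty)$, and $B0=0$.

*The Minty gap.* Let $v\in K$. We have $\langle\mu'(v),x-v\rangle\le\mu(x)-\mu(v)\le0$. If $\beta(v)\le0$, then (12) also gives $\langle V_jv,x-v\rangle\le0$.

Suppose instead that $s=\beta(v)>0$, and put $g=\Psi_j'(v)$. The terms containing $\chi_j$ contribute at most $\chi_j(v)(\chi_j(x)-\chi_j(v))\le0$. Hence
$$\langle V_jv,x-v\rangle\le\langle g,sx-v\rangle+(1-s)\big(\langle g,v\rangle-\Psi_j(v)\big).$$
Using convexity, $\Psi_j(0)=0$, and the homogeneity of $\Phi_j$, we obtain
$$0\le\langle g,v\rangle-\Psi_j(v)\le\Psi_j(2v)-2\Psi_j(v)\le2\kappa$$
and
$$\langle g,sx-v\rangle\le2\Psi_j\big(\tfrac{sx+v}2\big)-2\Psi_j(v)\le2s\big[f_j\big(\tfrac{x+\hat v}2\big)-f_j(\hat v)\big]+2\kappa.$$
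Take the infimum over $j$. Lemma 4.2(i) and (11) give $G^M_B(x)\le\epsilon$.

*The Stampacchia gap.* Let $z\in K$ with $\|z\|\ge\epsilon$. If $d(z,[0,x])>\eta$, then $\langle B_jz,z\rangle\ge\mu(z)\ge1$ for all $j$.

Otherwise (10) applies. Lemma 4.2(ii) gives $y\in K_1$ with $f_j(\hat z)-f_j(y)\ge1/\kappa$ for all $j$. By (12) and (11),
$$\langle B_jz,z-y\rangle\ge\Psi_j(z)-\beta(z)\Psi_j(y)-\mu(y)\ge\eta/\kappa-\kappa-2D/\eta\ge1.$$
Thus (9) holds. ■

For sets that are not weakly compact, one criterion suffices. The next construction uses triangular systems as in James [13], and a monotone set modelled on Gossez's skew operator [11].

**Lemma 5.3.** *Let $X$ be separable, $K$ not weakly compact and $0\in K$. Then the hypothesis of Lemma 5.1 holds for every $Y$ and every $x\in K\setminus\{0\}$.*

*Proof.* It is enough to construct a scalar mapping and multiply it by $e$. Choose $\beta\in X^*$ with $\beta(x)=1$. Choose $x^{**}\in X^{**}\setminus X$ in the weak* closure of $K$, and put $L=2/d(x^{**},X)$.

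Given $\epsilon\in(0,1)$, take $\kappa\in(0,\epsilon]$ with $\kappa\|\beta\|D\le1/3$. Next take $H\ge1$ so large that $\gamma=(1+3D)/(2H)$ satisfies
$$\gamma+\frac D\kappa\Big(\frac1H+(\|\beta\|+L)\gamma\Big)<\epsilon.\tag{13}$$
Finally take $\tau>0$ with $(H(2L+4)+1)\tau\le1/4$. In particular, $\tau\le\min\{1/6,1/H\}$.

For $n\ge0$, choose inductively $f_n\in X^*$ and then $w_n\in K$ such that
$$\|f_n\|\le L,\qquad x^{**}(f_n)=1,\qquad f_n(x)=0,\qquad f_n(w_k)=0\quad(k<n),$$
$$|f_k(w_n)-1|\le\tau\quad(k\le n).$$
The functional $f_n$ exists because, for a finite-dimensional subspace $E\subset X$, the norm of $x^{**}$ on $E^\perp$ is $d(x^{**},E)\ge2/L$. The point $w_n$ exists by the choice of $x^{**}$.

For $n\ge1$, put
$$v_n=\tfrac13(2w_{n-1}+w_n),\qquad g_n=(\tfrac13+\tau)f_0-f_n.$$
Then $\|g_n\|\le2L$, $g_n(x)=0$ and $\tau/6\le g_n(v_n)\le2\tau$. For $n<m$,
$$\langle g_n-g_m,v_n-v_m\rangle=f_n(v_m)-f_n(v_n)-f_m(v_m)\ge(1-5\tau)/3\ge0.$$
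Let $U=\{u:d(u,\mathbb Rx)<\tau/(12L)\}$. Since $|g_n|\le\tau/6$ on $U$, the set $\{(v_n,g_n):n\ge1\}\cup(U\times\{0\})$ is monotone.

Extend this set to one that is maximal among the monotone subsets of $X\times\{g:\|g\|\le2L\}$. The extension is norm-weak* closed, and it has domain $X$ by Lemma 2.3. Let $T$ be a Borel selection. Monotonicity forces $T=0$ on the open set $U$.

Apply Lemma 2.4 with $\theta=\tau/(24L)$. Then $\widetilde T$ vanishes on $\mathbb Rx$. Taking expectations in $\langle T(z+\xi)-g_n,z+\xi-v_n\rangle\ge0$ gives
$$\langle\widetilde Tz,z-v_n\rangle\ge g_n(z)-3\tau.\tag{14}$$

Put $Z=\operatorname{conv}\{0,x,w_0,w_1,\dots\}$ and
$$\psi=\kappa\beta-f_0,\qquad\varphi=\psi_++H(2L+1)\,d(\cdot,Z).$$
Then $\varphi(0)=0$, $\varphi(x)=\kappa$ and $\psi(v_n)\le-1/2$. Let $\widetilde\varphi$ be a $\tau^2$-smoothing of $\varphi$, and define $B=H\widetilde T+\widetilde\varphi'$. This mapping is admissible, and $B0=0$. Since $\widetilde Tx=0$,
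$$\langle Bv,x-v\rangle\le\widetilde\varphi(x)-\widetilde\varphi(v)\le\kappa\le\epsilon,\qquad\forall v\in K.$$

It remains to estimate $G^S_B$. Let $z\in K$. Put $\iota=1$ if $\psi(z)\ge\tau$, and $\iota=0$ otherwise. Moving from $z$ to $z+2\tau(v_n-z)$ decreases $\psi_+$ by at least $\iota\tau$, and decreases $d(\cdot,Z)$ by at least $2\tau d(z,Z)$. Consequently,
$$\langle\widetilde\varphi'(z),z-v_n\rangle\ge\iota/2+H(2L+1)d(z,Z)-\tau.\tag{15}$$

Choose $z'\in Z$ with $\|z-z'\|\le d(z,Z)+\tau$. Write $z'=ax+\sum_ka_kw_k$, a finite sum with nonnegative coefficients, and put $m=\sum_ka_k$. For large $n$,
$$g_n(z')\ge(\tfrac13+\tau)(1-\tau)m\ge m/3.$$
Combining this with (14), (15) and the choice of $\tau$ yields
$$G^S_B(z)\ge H\big(m/3+\|z-z'\|\big)+\iota/2-1/4.$$

Suppose that $G^S_B(z)<1/4$. Then $\iota=0$ and $\|z-ax\|\le\|z-z'\|+mD\le\gamma$. Therefore
$$\kappa a=\psi(ax)\le\tau+(\|\beta\|+L)\gamma.$$
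By (13), $\|z\|\le\gamma+aD<\epsilon$. This proves (9). ■

**Theorem 5.1.** *Let $K$ be a nonempty bounded closed convex subset of a separable Banach space $X$. Consider the following statement.*

(W) *For every metric space $P$ and every admissible family $A:P\times K\to L(X,Y)$, parametric well-posedness of $\{\mathrm{VVI}(p)\}$ implies that of $\{\mathrm{MVVI}(p)\}$.*

(i) *If $\dim Y<\infty$, then* (W) *holds if and only if $K$ is weakly compact.*

(ii) *If $Y=\ell^\infty$ with its usual cone, then* (W) *holds if and only if $K$ is norm compact.*

*Both assertions remain true for well-posedness in the generalized sense.*

*Proof.* Sufficiency follows from Theorem 3.2(a) and (b). For necessity, translate $K$ so that it contains $0$. Then apply Lemma 5.1, together with Lemma 5.3 for (i) and Lemma 5.2 for (ii). ■

**Remark 5.1.** On the unit ball of $\ell^2$, the converses of [10, Theorems 3.5 and 3.6] thus hold for every finite number of criteria and fail for countably many. By Theorem 3.2(c), no counterexample on this ball can be jointly norm continuous. Our counterexamples to (W) use a convergent sequence of parameters. We have not decided whether one exists on this ball with a single parameter value and a merely hemicontinuous mapping.
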